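# Newton boosting converges linearly whenever any sequence of trees does

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Newton boosting with clipped leaf values minimizes the logistic loss at a global linear rate on every data set where some sequence of trees, added one per round, does so. This needs no strong convexity, separability or finite minimizer. The result is (i) quantitative: for every loss with a locally stable Hessian, the number of rounds that halves the optimality gap is at most quadratic in the number an ideal descent method with bounded leaves needs from its worst start. It is (ii) false for gradient boosting, however the leaf values are chosen. It is also (iii) false without clipping, where the learning rate that guarantees convergence on $n$ examples is $2^{-\Theta(n)}$.

## 1 Introduction

Tree boosting minimizes a training loss

$$L(f)=\sum_{i=1}^n \ell_i(f_i)$$

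over the vector $f\in\mathbb R^n$ of scores by adding one tree per round. Newton boosting chooses the tree from a second-order model of $L$. If $G_S$ and $H_S$ are the sums of the first and second derivatives over a leaf $S$, it changes the scores in $S$ by

$$-\eta\,\frac{G_S}{H_S+\lambda},\tag{1}$$

where $\eta$ is a learning rate and $\lambda\ge0$ a penalty. The method began as LogitBoost [6] and underlies XGBoost [2]. Experiments tend to favor it over gradient boosting [5], which fits the tree to the gradient by least squares [11].

The theory is much weaker than this record suggests. As Zozoulenko et al. [15] note, the guarantees for plain Newton boosting are confined to strongly convex losses and small learning rates. The logistic loss is not strongly convex, and over trees it usually has no minimizer. Two basic questions have therefore stayed open. When does Newton boosting converge on the logistic loss, and how fast? And does it converge linearly on problems where gradient boosting cannot? We answer both.

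**Stability and trees.** Our starting point is an idea of Karimireddy, Stich and Jaggi [7]. They replace smoothness and strong convexity by *stability*, meaning that the Hessian changes by a bounded factor within a trust region, and deduce global linear convergence of trust-region Newton methods. In boosting, an $\ell_\infty$ trust region amounts to clipping the leaf values. XGBoost offers this as the option `max_delta_step`.

Their analysis allows inexact steps, provided each step achieves a fixed fraction of the best model decrease in the trust region. A single tree need not do that. We use stability to show that the whole level set is small in a *truncated* Hessian norm. Since a truncated tree is still a tree, we can move every step of a competing method back to the current iterate and compare it with the Newton step.

**Our contributions.**

- We prove a global linear rate governed by one quantity, the length of the shortest sequence of trees that halves the gap (Section 3). The remaining constants do not depend on the data.
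- For the logistic loss we characterize the data sets on which Newton boosting converges linearly. On all others, no sequence of trees converges as fast as $t^{-2-\epsilon}$ (Section 4).
- We extend the rate to the softmax loss, with constants independent of the number of classes (Section 5).
- We show that gradient boosting can be exponentially slower, that our rate is tight, and that the unclipped update (1) can fail for every fixed $\eta$ and $\lambda$ (Section 6).

**Related work.** For boosting viewed as coordinate descent, linear rates are known when the data are weakly learnable or the minimum is attained [10, 13]. In the mixed case the rate is $O(1/t)$, and this is tight in general [9, 13]. We borrow the decomposition into a hard core and a separable part from Telgarsky [13] and from Mukherjee, Rudin and Schapire [9].

The closest work on Newton boosting is by Sun, Zhang and Zhou [12] and Zozoulenko et al. [14, 15]. The former analyze LogitBoost with clamped probabilities under a weak learning assumption. In [14], the plain method is shown to converge linearly for smooth, strongly convex, Hessian-dominated losses, and a gradient-regularized variant gets the rate $O(1/t^2)$. The paper [15] develops an affine-invariant cubic variant. Such bounds rest on an angle or edge condition for the weak learner, as do those of [8]. Trust regions also appear in the boosting method of [3].

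The stability of the logistic loss is due to Bach [1]. Averaging over a competitor's steps is a standard device in greedy approximation [4].

## 2 Stable losses and halving paths

### 2.1 Definition of stability

Let $\mathcal T$ be a family of partitions of $\{1,\dots,n\}$, such as those induced by decision trees of a given depth. Their cells are called *leaves*. A *tree* is a vector in $\mathbb R^n$ that is constant on the leaves of some partition in $\mathcal T$. Let $V$ be the span of all trees, and define

$$L^\star=\inf_{f\in V}L(f),\qquad \delta(f)=L(f)-L^\star,\qquad \mathcal Q=\{f\in V: L(f)\le L(0)\}.$$

The level set $\mathcal Q$ may be unbounded. Our only regularity condition is the local stability of [7], with radius one.

**Assumption 1 ($c$-stable losses).** Each $\ell_i$ is twice continuously differentiable and bounded below, and $0<\ell_i''(u)\le c\,\ell_i''(v)$ whenever $|u-v|\le1$.

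The squared loss has $c=1$. The exponential, Poisson and logistic losses satisfy $|\ell'''|\le\ell''$, so they have $c=e$. By the logistic loss we mean $\ell_i(u)=\ell(y_iu)$ with $y_i=\pm1$ and $\ell(x)=\log(1+e^{-x})$. We write $\sigma(x)=1/(1+e^{-x})$.

### 2.2 The halving length

We measure the difficulty of a data set by what an ideal booster could do on it.

**Definition 2.** Let $f\in\mathcal Q$ with $\delta(f)>0$. A *halving path* from $f$ is a sequence $f=f^0,f^1,\dots,f^T$ such that

- each $s^k=f^k-f^{k-1}$ is a tree,
- $L(f^k)\le L(f)$ for all $k$, and
- $\delta(f^T)\le\delta(f)/2$.

Its *length* is $\sum_k\max\{1,\|s^k\|_\infty\}$. The *halving length* $\Lambda\in[1,\infty]$ is the supremum over such $f$ of the infimum of these lengths.

Suppose that some descent method halves the gap from every start in $\mathcal Q$ using $T$ trees with leaf values at most $b\ge1$ in magnitude. Then $\Lambda\le bT$. The method may know the solution and use unlimited computation.

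### 2.3 A sufficient condition

**Lemma 1.** Consider the logistic loss. Suppose the trees are functions of the inputs, and that for each input the examples sharing it form a leaf of some partition in $\mathcal T$. Then $\Lambda\le3n$.

This covers trees of depth $2p$ on $p$ real features, and stumps on one one-hot encoded feature. Equal inputs may have conflicting labels. The proof is in Appendix A.1.

## 3 Convergence of trust-region Newton boosting

At a point $f$, write $g_i=\ell_i'(f_i)$ and $h_i=\ell_i''(f_i)$, and let $G_S$ and $H_S$ be their sums over $S$. For a radius $r$, the *gain* of a partition $P$ is

$$\operatorname{gain}(P)=\sum_{S\in P}\ \max_{|v|\le r}\Big(-G_Sv-\tfrac12(H_S+\lambda)v^2\Big).\tag{2}$$

The maximizer $v_S$ is $-G_S/(H_S+\lambda)$ clipped to $[-r,r]$. Let $\Gamma(f)=\max_{P\in\mathcal T}\operatorname{gain}(P)$.

> **Algorithm 1: Trust-region Newton boosting**
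>
> **Input:** $\eta>0$, $r\ge1$, $\lambda\ge0$, and an accuracy $\Theta\in(0,1]$. Set $f_0=0$.
>
> For $t=0,1,\dots$:
> 1. Find $P\in\mathcal T$ with $\operatorname{gain}(P)\ge\Theta\,\Gamma(f_t)$.
> 2. Set $f_{t+1}=f_t+\eta\sum_{S\in P}v_S\mathbf 1_S$.

We abbreviate $\delta_t=\delta(f_t)$.

**Theorem 1.** Under Assumption 1, Algorithm 1 with $\lambda=0$ and $\eta\le\min\{1/c,1/r\}$ satisfies, for all $t$,

$$\delta_t\le\Big(1-\frac{\eta\,\Theta}{256\,c\,\Lambda^2}\Big)^t\delta_0 .$$

For the logistic loss one may take $\eta=0.3$ and $r=3$ on every data set. With $\Theta=1$, the gap then shrinks by a factor $\varepsilon$ within $O(\Lambda^2\log(1/\varepsilon))$ rounds, with an absolute constant.

Stability is used twice. First, it turns gain into descent.

**Lemma 2.** Under Assumption 1, for any $\lambda\ge0$ and $\eta\le\min\{1/c,1/r\}$, a round of Algorithm 1 started at $f$ lowers $L$ by at least $\eta\Theta\Gamma(f)$.

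*Proof.* Since $|\eta v_S|\le1$, Taylor's theorem bounds the change of loss on $S$ by

$$\eta G_Sv_S+\tfrac12c\eta^2H_Sv_S^2\le\eta\big(G_Sv_S+\tfrac12(H_S+\lambda)v_S^2\big).$$

Sum over the leaves. ∎

Second, it controls every point of the level set, however distant, in terms of the Hessian at the current point.

**Lemma 3.** Under Assumption 1, if $f,f'\in V$ and $L(f')\le L(f)$, then

$$\sum_i \ell_i''(f_i)\min\{1,|f_i'-f_i|\}^2\le 8c\,\delta(f).$$

*Proof.* Fix $i$. Put $u=f_i'-f_i$, $\varphi(a)=\ell_i(f_i+au)$ and $\tau=1/\max\{1,|u|\}$. For $a\in[0,\tau]$, stability gives $\varphi''(a)\ge h_iu^2/c$. Also $\int_0^\tau\min\{a,1-a\}\,da\ge\tau^2/4$. Hence

$$\frac{\varphi(0)+\varphi(1)}2-\varphi(\tfrac12)=\frac12\int_0^1\min\{a,1-a\}\,\varphi''(a)\,da\ \ge\ \frac{h_i\min\{1,|u|\}^2}{8c}.$$

Summed over $i$, the left side is $\frac12(L(f)+L(f'))-L(\frac{f+f'}2)$. This is at most $L(f)-L^\star$. ∎

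**Proof of Theorem 1.** By Lemma 2 the iterates stay in $\mathcal Q$, and we may assume $\Lambda<\infty$. It suffices to show that $\Gamma(f)\ge\delta/(256c\Lambda^2)$ for each $f\in\mathcal Q$ with $\delta=\delta(f)>0$. All derivatives below are taken at $f$.

Fix $\Lambda'>\Lambda$ and a halving path from $f$ of length at most $\Lambda'$. From each step $s^k$ we build a tree $w^k$ on the same partition. On leaves with $G_Ss^k_S<0$, its value is $s^k_S$ clipped to $[-1,1]$. On the other leaves it is zero. Then

$$\langle-g,s^k\rangle\le\max\{1,\|s^k\|_\infty\}\,\langle-g,w^k\rangle .$$

By convexity, $\delta/2\le L(f)-L(f^T)\le\sum_k\langle-g,s^k\rangle$. So some $w=w^k$ satisfies

$$\langle-g,w\rangle\ge\frac{\delta}{2\Lambda'}.\tag{3}$$

Next, $|w_i|\le\min\{1,|s_i^k|\}\le\min\{1,|f^k_i-f_i|\}+\min\{1,|f^{k-1}_i-f_i|\}$. Applying Lemma 3 to $f^k$ and to $f^{k-1}$ gives

$$\sum_ih_iw_i^2\le32c\,\delta.\tag{4}$$

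Let $\alpha=1/(64c\Lambda')$. The tree $\alpha w$ is feasible in (2), because $\alpha\le1\le r$. By (3) and (4),

$$\Gamma(f)\ge\frac{\alpha\delta}{2\Lambda'}-16c\,\alpha^2\delta=\frac{\delta}{256\,c\,\Lambda'^2}.$$

Letting $\Lambda'\downarrow\Lambda$ completes the proof. ∎

## 4 When the rate is linear

The halving length concerns competitors that succeed from every start. For the logistic loss, a single fast sequence already forces $\Lambda<\infty$. That sequence may increase the loss and use arbitrarily large leaf values.

### 4.1 The core

Following [9, 13], the *core* $C$ is the set of examples $i$ such that $v_i=0$ for every $v\in V$ whose margins $y_jv_j$ are all nonnegative. Let $E$ be its complement.

**Theorem 2.** Consider the logistic loss, and run Algorithm 1 with $\eta\le\min\{1/e,1/r\}$. For every data set and every $\lambda\ge0$, we have $\delta_t=O(1/t)$. For $\lambda=0$ the following are equivalent.

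- **(a)** $\Lambda<\infty$.
- **(b)** The iterates of Algorithm 1 satisfy $\delta_t=O(\rho^t)$ for some $\rho<1$.
- **(c)** Some sequence $(f^t)$ in $V$, whose increments are trees, has $\sum_t\sqrt{\delta(f^t)}<\infty$.
- **(d)** Some linear combination $w$ of indicators of leaves *disjoint from $C$* has $y_iw_i>0$ for all $i\in E$.

Condition (d) includes the two classical cases, weak learnability ($C=\emptyset$) and an attained minimum ($E=\emptyset$). It also identifies exactly which mixed cases admit a linear rate. The constants in this theorem depend on the data set.

### 4.2 Convergence analysis

We first record three facts about the core. Write $L=L_C+L_E$ for the losses on the two parts, and $V_C$ for the restriction of $V$ to the coordinates in $C$.

1. Summing one witness for each $i\in E$ gives $v^\circ\in V$ that vanishes on $C$ and has positive margins on $E$.

2. The sublevel sets of $L_C$ in $V_C$ are compact. Otherwise a recession direction would give $v\in V$ that is nonzero on $C$ and has nonnegative margins there. For large $a$, all margins of $v+av^\circ$ would be nonnegative, contradicting the definition of $C$.

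3. Hence $L_C$ has a minimizer $z^\star$ in $V_C$. Adding multiples of $v^\circ$ shows that $L^\star=L_C(z^\star)$. Thus $\delta=\delta_C+L_E$, where $\delta_C=L_C-L^\star\ge0$.

Since $\ell''$ is bounded away from zero on compact sets, every sublevel set of $L$ in $V$ has a constant $\kappa$ such that, on that set,

$$\|f_C-z^\star\|_\infty\le\kappa\sqrt{\delta_C(f)}.\tag{5}$$

**Proof of Theorem 2.** We write $\lesssim$ for inequalities whose constants are uniform over $f\in\mathcal Q$. Let $m=\sum_{i\in E}|g_i|$, and let $G_{\max}$ be the largest $|G_S|$ over all leaves. Taking $v=-G_S/(H_S+\lambda+|G_S|)$ in (2) shows that every leaf satisfies

$$\Gamma(f)\ge\frac{G_S^2}{2(H_S+\lambda+|G_S|)}.\tag{6}$$

As $H_S,|G_S|\le n$, this gives $G_{\max}^2\lesssim\Gamma$.

*The general rate.* Margins on $\mathcal Q$ are at least $-n$, and $\ell(x)/\sigma(-x)$ is bounded on $[-n,\infty)$. Also $v^\circ$ is a fixed combination of leaf indicators. Therefore

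$$L_E\lesssim m\lesssim\langle-g,v^\circ\rangle\lesssim G_{\max}.\tag{7}$$

Using a fixed linear right inverse, write $z^\star-f_C=\sum_S\alpha_S\mathbf 1_{S\cap C}$ with $\|\alpha\|_1\lesssim\|f_C-z^\star\|_\infty$. Convexity gives

$$\delta_C\le\langle-g_C,z^\star-f_C\rangle\le\|\alpha\|_1(G_{\max}+m).$$

With (5) and (7) we obtain

$$\delta_C\lesssim G_{\max}^2\lesssim\Gamma.\tag{8}$$

By (7) and (8), $\delta\lesssim G_{\max}\lesssim\sqrt\Gamma$. Lemma 2 then gives $\delta_t-\delta_{t+1}\gtrsim\delta_t^2$, so $\delta_t=O(1/t)$.

Now let $\lambda=0$. Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate.

*(c)⇒(d).* Let $W$ be the span of the indicators of leaves disjoint from $C$, and suppose (d) fails. By Gordan's theorem of the alternative, there is a probability vector $\psi$ on $E$ such that the linear form $\Psi(f)=\sum_{i\in E}\psi_iy_if_i$ vanishes on $W$.

Consider the tree $f^{t+1}-f^t$. Its leaves disjoint from $C$ do not change $\Psi$. On any other leaf, its value is the change in the score of a core example. The sequence in (c) stays in a sublevel set, so (5) gives

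$$|\Psi(f^{t+1})-\Psi(f^t)|\le\kappa\Big(\sqrt{\delta(f^t)}+\sqrt{\delta(f^{t+1})}\Big).$$

By (c), $\Psi(f^t)$ is bounded. Jensen's inequality gives $\delta(f^t)\ge L_E(f^t)\ge\ell(\Psi(f^t))$, so the gap stays bounded away from zero. This contradicts (c).

*(d)⇒(a).* If $E\ne\emptyset$, the vector $w$ in (d) satisfies $m\lesssim\langle-g,w\rangle$. Hence some leaf $S\subseteq E$ has $|G_S|\gtrsim m$. For the logistic loss $h_i\le|g_i|$, so this leaf also has $H_S+|G_S|\le2m$. By (6) and (7), $\Gamma\gtrsim m\gtrsim L_E$.

Together with (8), this yields $\Gamma\gtrsim\delta$ throughout $\mathcal Q$, whether or not $E$ is empty. By Lemma 2, the algorithm started at any $f\in\mathcal Q$ halves the gap in a bounded number of rounds. Each step has sup norm at most one, so these rounds form a halving path of bounded length. ∎

### 4.3 The role of the penalty

The penalty cannot replace clipping. If $\lambda>0$, the gain of a leaf is at least $\lambda v_S^2/2$, so the proof of Lemma 2 gives $\|f_{t+1}-f_t\|_\infty^2\le2\eta\delta_t/\lambda$. A linear rate would make the iterates converge to a minimizer, and none exists when $E\neq\emptyset$.

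## 5 Greedy and multiclass extensions

**Greedily grown trees.** The proof of Theorem 1 does not need $P\in\mathcal T$. It uses only that $\operatorname{gain}(P)\ge\Theta\Gamma(f_t)$ and that the indicators of the leaves of $P$ lie in $V$.

For $\lambda=0$, splitting a leaf never lowers the gain. A tree grown top-down from the best root split therefore gains at least as much as the best stump. So Theorem 1 applies to such trees with $\Theta=1$ and the halving length of stumps, provided stumps span their leaves. This holds, for example, when one feature distinguishes all distinct inputs.

**The softmax loss.** With $J$ classes, scores and leaf values lie in $\mathbb R^J$, and $\ell_i(u)=\log\sum_ae^{u_a}-u_{y_i}$. Set $|u|=\max_au_a-\min_au_a$, and use it in place of the absolute value in Definition 2. The gain of a leaf becomes

$$\max_{|v|\le r}\Big(-\langle G_S,v\rangle-\tfrac12v^\top H_Sv\Big),$$

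where $H_S$ is the sum of the full Hessians over $S$.

**Theorem 3.** For the softmax loss, Algorithm 1 with $\lambda=0$ and $\eta\le\min\{1/e,1/r\}$ satisfies

$$\delta_t\le\Big(1-\frac{\eta\,\Theta}{1184\,\Lambda^2}\Big)^t\delta_0 .$$

The proof is in Appendix A.2.

## 6 Optimality of results

**Newton versus gradient boosting.** Gradient boosting [5] chooses the partition that best fits $-g$ by unweighted least squares. As usual, it makes no split if none improves on the constant fit. The next result shows that no choice of leaf values, including Newton steps and line search, can compensate for this rule.

**Theorem 4.** There is a data set with seven examples on which, for the logistic loss and decision stumps, the following hold.

1. $\Lambda\le21$, so Theorem 1 gives Newton boosting a linear rate.
2. Gradient boosting from $f_0=0$ has $\sum_t\sqrt{\delta_t}=\infty$, whatever its leaf values.
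3. If each leaf value lies between zero and the exact minimizer for that leaf, then gradient boosting has $\delta_t\ge3/(6t+2)$.

*Proof.* Take one feature with categories $A,B,E_1,E_2,E_3$, one-hot encoded, so that each stump isolates one category. Each of $A,B$ holds one positive and one negative example. Each $E_j$ holds one positive example. Part 1 follows from Lemma 1.

We claim that gradient boosting never isolates an $E_j$. Until it does, the three share a score $x$. Let $d_A,d_B,d_E$ be the category means of $-g$ minus its overall mean. Then $2d_A+2d_B+3d_E=0$, so $\max\{|d_A|,|d_B|\}\ge\frac34|d_E|$.

Isolating a category with $k$ examples and deviation $d$ improves on the constant fit by $7kd^2/(7-k)$. For $E_j$ this is $\frac76d_E^2$. For the better of $A$ and $B$ it is at least $\frac{63}{40}d_E^2$. So isolating $E_j$ is either strictly worse or gives no improvement, which proves the claim.

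The method thus uses only the stumps isolating $A$ or $B$, and constants. This subfamily has the same infimum $4\log2$. Its core is $A\cup B$, which all of its leaves meet. Condition (d) of Theorem 2 fails for it, so (c) fails too. This is part 2.

For part 3, the scores $a,b$ of $A,B$ stay nonnegative by induction. Indeed, while they are nonnegative the category means of $-g$ are not all equal, so a split is made. Say it isolates $A$. Then $a$ moves toward $0$ without crossing it. The exact minimizer $v$ on the other leaf solves

$$\tanh\frac{b+v}2=3\sigma(-x-v)>0,$$

so $b+v>0$, and $b$ stays nonnegative.

If $v>0$, the same equation gives $\tanh(v/2)\le3e^{-x-v}$, and hence $e^{x+v}-e^x\le6$. If $v\le0$, then $x$ does not increase. After $t$ rounds, therefore, $e^x\le1+6t$ and $\delta_t\ge3\ell(x)\ge3/(1+e^x)\ge 3/(6t+2)$. ∎

**Necessity of the square.** The dependence on $\Lambda$ in Theorem 1 cannot be improved.

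**Theorem 5.** For each perfect square $N$ there is a one-dimensional data set on which, for the squared loss and stumps, $\Lambda\le6\sqrt N$, while Algorithm 1 with $\eta\le1$ has $\delta_t\ge(1-\frac1{N+1})^{2t}\delta_0$.

The proof is in Appendix A.3.

**Necessity of the trust region.** Finally we turn to the plain update (1).

**Theorem 6.** Consider the logistic loss and Algorithm 1 with $r=\infty$ and $\Theta=1$.

1. If $\eta\le\min\{1/e,\ \max\{2^{-n},\lambda/n\}\}$, then $\delta_t=O(1/t)$ on every data set of size $n$. If also $\lambda=0$, the conclusions of Theorems 1 and 2 hold.
2. For every $\eta\in(0,1]$ and $\lambda\ge0$, there is a data set with binary features and $n\le C_\lambda\eta^{-C}$ on which boosting with stumps has $\limsup_tL(f_t)>L(0)$. If $\lambda=0$, then $L(f_t)\to\infty$.
3. For every $\eta\in(0,1]$ and $\lambda=0$, there is a data set with ternary features and $n\le C\log(2/\eta)$ on which boosting with three-way stumps has $L(f_t)\to\infty$.

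Here $C$ is an absolute constant, $C_\lambda$ depends only on $\lambda$, and ties may be broken arbitrarily.

So the threshold below which all learning rates are safe, for all data sets of size $n$ and all tree families, is $2^{-\Theta(n)}$ without a penalty. It is $n^{-\Theta(1)}$ with any fixed penalty, and it is a constant with clipping.

*Proof of part 1.* On $\mathcal Q$ we have $|g_i|/h_i=e^{\ell_i(f_i)}\le2^n$ and $|g_i|\le1$. Every unclipped leaf value is thus at most $r_0=\max\{1,\min\{2^n,n/\lambda\}\}$ in magnitude. Since $\eta\le\min\{1/e,1/r_0\}$, Lemma 2 and induction show that the run is also a run of Algorithm 1 with radius $r_0$. ∎

Parts 2 and 3 are proved in Appendix B. There, greedy steps first push a group with conflicting labels far to one side. The leaf that would pull it back then loses its remaining curvature and overshoots.

## 7 Conclusion

Local stability of the Hessian suffices to compare Newton boosting with every method that adds one tree per round. For the logistic loss the comparison is exact: the clipped method converges linearly if and only if some sequence of trees does. The guarantee depends both on the second-order splitting rule and on the trust region.

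Some questions remain. When condition (d) fails, we prove the rate $O(1/t)$ but exclude only rates faster than about $1/t^2$. Theorem 3 uses full leaf Hessians, whereas most libraries use diagonal ones. Theorem 6 does not cover safeguards such as a minimum Hessian mass per leaf. All our results concern the training loss.

## References

1. F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
2. T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.
3. A. Chowdhary, E. Newman and D. Verma. Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. arXiv:2603.23658, 2026.
4. R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.
5. J. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 2001.
6. J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 2000.
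7. S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv, 2018.
8. H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM Journal on Optimization*, 2020.
9. I. Mukherjee, C. Rudin and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 2013.
10. G. Rätsch, S. Mika and M. Warmuth. On the convergence of leveraging. *NIPS*, 2001.
11. F. Sigrist. Gradient and Newton boosting for classification and regression. *Expert Systems with Applications*, 2021.
12. P. Sun, T. Zhang and J. Zhou. A convergence rate analysis for LogitBoost, MART and their variant. *ICML*, 2014.
13. M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 2012.
14. N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.
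15. N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

# Appendix

## A Additional proofs

### A.1 Proof of the sufficient condition (Lemma 1)

The loss and its infimum split over the groups of examples with equal inputs. We move one group at a time, lowering the loss at every step. Let a group have score $z$, loss $\varphi(z)$, and $a$ positive and $b$ negative examples.

If $a,b\ge1$, move it to its minimizer $\log(a/b)$. Since $|z|\le\varphi(z)$, this adds at most $\varphi(z)+a+b$ to the length.

If $b=0$, move it to $\max\{z,0\}+2$. This at least halves its loss, because $e^{-x}\log2\le\ell(x)\le e^{-x}$ for $x\ge0$. It adds at most $\varphi(z)+2$ to the length. The case $a=0$ is symmetric.

The total length is at most $L(f)+2n\le n\log2+2n\le3n$. ∎

### A.2 Proof of the multiclass rate (Theorem 3)

If $p$ is the softmax of $u$, then $v^\top\nabla^2\ell_i(u)v=\operatorname{Var}_p(v)=\min_a\mathbb E_p(v-a)^2$. When $|u-u'|\le1$, the two softmax vectors agree entrywise within a factor $e$. So Lemma 2 holds with $c=e$.

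To replace Lemma 3, let $p$ be the softmax of $f_i$ and define

$$N_i(u)^2=\tfrac12\sum_{a,b}p_ap_b\min\{1,|u_a-u_b|\}^2 .$$

The function $N_i$ is even and, by Minkowski's inequality, subadditive. It satisfies $N_i^2\le\frac12$ and

$$\operatorname{Var}_p\big(u/\max\{1,|u|\}\big)\le N_i(u)^2.\tag{9}$$

Put $X_a=e^{u_a/2}/\mathbb E_pe^{u/2}$, so that $u_a-u_b=2\log X_a-2\log X_b$. For all $x>0$ we have $\min\{1,|2\log x|\}\le3|x-1|$. Hence $N_i(u)^2\le18\operatorname{Var}_pX$, and

$$\frac{\ell_i(f_i)+\ell_i(f_i+u)}2-\ell_i\Big(f_i+\frac u2\Big)=\frac12\log(1+\operatorname{Var}_pX)\ge\frac12\log\Big(1+\frac{N_i(u)^2}{18}\Big)\ge\frac{N_i(u)^2}{37}.$$

Summing over $i$ gives $\sum_iN_i(f_i'-f_i)^2\le37\,\delta(f)$ whenever $f'\in V$ and $L(f')\le L(f)$.

Now follow the proof of Theorem 1. Set $w_S^k=s^k_S/\max\{1,|s_S^k|\}$ on leaves with $\langle G_S,s^k_S\rangle<0$, and zero elsewhere. Inequality (3) is unchanged. By (9) and subadditivity, (4) holds with $148\delta$ in place of $32c\delta$. Taking $\alpha=1/(296\Lambda')$ gives $\Gamma(f)\ge\delta/(1184\Lambda'^2)$. ∎

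### A.3 Proof of tightness (Theorem 5)

Put $N$ examples with target $0$ at each of the inputs $-1$ and $1$, and one example with target $1$ at the input $0$. With scores $a,x,b$ from left to right,

$$L=\tfrac12\big(Na^2+(1-x)^2+Nb^2\big),\qquad L^\star=0 .$$

*The algorithm.* Each leaf moves by a fraction in $[0,1]$ of its mean residual. For the leaf containing the left and middle inputs, that mean is $(1-x-Na)/(N+1)$, and the right side is symmetric. By induction $a,b\ge0$ and $x\le1$, and each round increases $x$ by at most $(1-x)/(N+1)$. Thus $1-x\ge(1-\frac1{N+1})^t$ after $t$ rounds.

*A short path.* From any $f\in\mathcal Q$, use two steps to set $a=b=0$. Let $u=1-x$, so that $|u|\le1$. For $k=1,\dots,2\sqrt N$, add $u(2k-1)/(4N)$ to both $a$ and $x$, and then reset $a$ to zero.

With $\theta_k=k^2/(4N)\le1$, the loss after the $k$th addition is at most

$$\tfrac12u^2\big(\theta_k+(1-\theta_k)^2\big)\le\tfrac12u^2\le L(f).$$

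The path ends at zero loss and has length at most $4\sqrt N+2$. ∎

## B Divergence without a trust region

We prove parts 2 and 3 of Theorem 6. We first analyze an abstract process, and then realize it with each kind of stump.

### B.1 Parameters

Let $h(x)=\sigma(x)\sigma(-x)$ and

$$\nu(a)=\frac{1+\sigma(-a)}{h(a)}=e^a+3+2e^{-a}.$$

Note that $\nu>5$ and $|\nu'|\le\nu$. Define $a_0=0$ and $a_{i+1}=a_i+\eta\,\nu(a_i)$.

Let $C_0$ be a large absolute constant. Set $A=\lceil C_0\log(2/\eta)\rceil$ if $\lambda=0$, and $A=\lceil C_0\log(2/\eta)+|\log\lambda|\rceil$ otherwise. There are $K\in\{10A,2000A\}$ and an index $k$ with

$$a_k\le K/10,\qquad a_{k+1}\ge20K.\tag{10}$$

To see this, let $a_j$ be the first term above $A$. If $a_j\ge200A$, take $k=j-1$ and $K=10A$. Otherwise take $k=j$ and $K=2000A$, and use $a_{j+1}\ge\eta e^A\ge40000A$.

By the choice of $C_0$, we may assume that $1/\eta\le e^{K/100}$ and that $K$ exceeds any given absolute constant.

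Set $\xi=e^{-K}$. Let $\omega=1$ if $\lambda=0$, and $\omega=\lceil\lambda e^K\rceil$ otherwise. Then $\lambda'=\lambda/\omega$ is either zero or lies in $[\xi/2,\xi]$.

### B.2 The process

Consider $n_0=\omega(100K+3)$ examples, in the following groups.

| Group | Labels | Score |
|---|---|---|
| $Z$ | $\omega$ positive and $\omega$ negative | $z$ |
| $R$ | $\omega$ negative | $-s$ |
| $U_j$, $1\le j\le K$ | $100\omega$ positive | $x_j$ |

The relevant leaves are $S_0=Z\cup R$ and $S_j=Z\cup U_j$. After division by $\omega$, their gradients (up to sign) and penalized Hessians are

$$p_0=\tanh(z/2)+\sigma(-s),\qquad H_0=h(s)+2h(z)+\lambda',$$

$$p_j=100\sigma(-x_j)-\tanh(z/2),\qquad H_j=100h(x_j)+2h(z)+\lambda'.$$

The gain of $S_j$ is $\omega q_j/2$, where $q_j=p_j^2/H_j$.

A *run* starts with all scores zero. Each round picks an index $j$ with $q_j\ge\max_iq_i-\xi$.

- If $j=0$, it adds $\eta p_0/H_0$ to $s$ and subtracts the same amount from $z$.
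- If $j\ge1$, it adds $\eta p_j/H_j$ to both $x_j$ and $z$.

The variables $x_i$ may also receive extra shifts in any round, and $s$ may receive them in rounds with $j\ge1$. For each variable, the running total of its shifts must stay in $[-\xi,\xi]$.

**Lemma 4.** In every run, the indices $j\ge1$ are picked at most $26K/\eta$ times in total. If $\lambda=0$, then $|z|\to\infty$. If $\lambda>0$, then $|z|\ge e^{0.99K}$ infinitely often.

*Proof.* Let $j\ge1$ and $u=100\sigma(-x_j)$. Whatever the value of $z$, we have $|p_j-u|\le1$ and $u\sigma(x_j)\le H_j\le26$. For $x_j\in[-0.01,5.1]$ these bounds give:

- **(F1)** if $x_j\le1$, then $q_j>25$;
- **(F2)** if $x_j\le3$, then $1/8\le p_j/H_j\le2.06$;
- **(F3)** if $x_j\ge3$, then $q_j<7.5$;
- **(F4)** in all cases, $q_j<110$.

We maintain the invariant that an index $j\ge1$ is picked only when $x_j\le3$. While it holds, (F2) shows that $x_j\in[-\xi,5.1]$ and that each such $j$ is picked at most $26/\eta$ times.

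*Stage 1: $z$ grows.* Before index $0$ is first picked, $|s|\le\xi$ and so $q_0<10$. While some $x_i\le1$, facts (F1) and (F3) therefore force the choice of an index $j\ge1$ with $x_j<3$. After finitely many rounds, all $x_j$ exceed $1$.

From then on $M=z+s$ lies in $[K-1,6K]$, since up to $\xi$ it is the sum of all steps made with indices $j\ge1$. Rounds with index $0$ leave $M$ unchanged.

*Stage 2: $s$ accelerates.* While $s\in[-1,K/10+1]$, we have $z\ge0.9K-2$, and therefore

$$p_0/H_0=\nu(s)\big(1+O(e^{-0.8K})\big),\qquad q_0=(e^s+4+4e^{-s})\big(1+O(e^{-0.8K})\big)>7.9 .$$

By (F3) the invariant persists. As the other indices are picked finitely often, index $0$ keeps being picked.

Let $s_i$ be the value of $s$ just before the $(i+1)$st pick of index $0$, and let $e_i=|s_i-a_i|$. Then $e_0\le\xi$. If $i<k$ and $e_i\le\frac12$, the bound $|\nu'|\le\nu$ gives

$$e_{i+1}\le\big(1+2\eta\,\nu(a_i)\big)e_i+e^{-K/2},$$

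where the last term absorbs the approximation error and the shifts. The product of these factors over $i<k$ is at most $e^{2a_k}\le e^{K/5}$. Since $k\le K/\eta$, induction gives $e_i\le(k+1)e^{-0.3K}\le0.01$ for all $i\le k$.

The $(k+1)$st step with index $0$ is thus within $2\%$ of $\eta\nu(a_k)$. By (10), it lands at

$$s\in[19K,\ 3e^{K/10}].\tag{11}$$

*Stage 3: overshooting.* Let $d$ be the distance from $s$ to the interval $[0,M]$, so that $|z|\ge d$. By (11), initially $d\ge13K$. Whenever $d\ge3K$, we can write

$$p_0=\begin{cases}-(1-\alpha)&\text{if } s>M,\\ 2(1-\alpha)&\text{if } s<0,\end{cases}\qquad H_0=\lambda'+\beta,$$

with $0<\alpha\le3e^{-d}$ and $e^{-d}/2\le\beta\le3e^{-d}$. Then $q_0\ge e^K/16$. By (F4) only index $0$ is picked, so $M$ stays fixed.

If $\lambda=0$, the step points toward $[0,M]$ and has length at least $\eta e^d/6\ge3d+M$. It crosses the interval and at least doubles $d$. Hence $|z|\to\infty$.

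If $\lambda>0$, let $\Delta=\eta/\lambda'\in[e^{0.99K},2e^K]$. The step is $-\Delta+\varepsilon$ when $s>M$, and $2\Delta-\varepsilon$ when $s<0$. The shortfall $\varepsilon$ is $\Delta$ or $2\Delta$, respectively, times $(\alpha+\beta/\lambda')/(1+\beta/\lambda')$. For $d\ge3K$ this gives

$$\frac14\,\frac{\Delta}{\lambda'}e^{-d}\le\varepsilon\le12\,\frac{\Delta}{\lambda'}e^{-d}<1.\tag{12}$$

We claim that three rounds preserve the condition $s-M\in I=[10K,\Delta-20K]$. It holds initially by (11). From such an $s$, the next three points are

$$s-\Delta+\varepsilon_1,\qquad s+\Delta+\varepsilon_1-\varepsilon_2,\qquad s+\varepsilon_1-\varepsilon_2+\varepsilon_3 .$$

The first lies at least $13K$ to the left of $0$, and the second at least $\Delta$ to the right of $M$. So (12) applies to all three steps, and the net change of $s$ is at most $2$ in magnitude. It remains to check the two ends of $I$.

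- If $s-M\le10K+2$, the second step starts at distance at least $\Delta/2$. By (12), $\varepsilon_1>\varepsilon_2$, so $s$ increases.
- If $s-M\ge\Delta-20K-2$, the second step starts at distance at most $20K+2$, and the other two start at distance at least $\Delta/2$. By (12), $\varepsilon_2>\varepsilon_1+\varepsilon_3$, so $s$ decreases.

This proves the claim. Consequently $|z|\ge\Delta$ once in every three rounds. ∎

### B.3 Three-way stumps (part 3)

Give the $n_0$ examples the features $\mathbf 1_{S_0},\dots,\mathbf 1_{S_K}$. For each example, add a mirror image with negated features and the opposite label. A three-way stump splits the data according to the value $-1$, $0$ or $1$ of one feature.

Suppose mirror images have opposite scores, as they do initially. Then the middle leaf has zero gradient, and the two outer leaves receive opposite values. So the symmetry persists, and stump $j$ has gain $\omega q_j$.

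The algorithm therefore performs a run with no shifts. Since $L\ge|z|$, Lemma 4 gives $L(f_t)\to\infty$ for $\lambda=0$. The size is $n=2(100K+3)=O(\log(2/\eta))$. ∎

### B.4 Binary stumps (part 2)

Use the same binary features, without mirror images. Add $N=\lceil n_0^2e^{2K}\rceil$ positive and $N$ negative examples at the all-zero input, and call their score $b$. Stump $j$ has the leaf $S_j$ and an *outer* leaf, which contains all the added examples.

We show by induction that $|b|\le6n_0/N$. The outer leaf has gradient $N\tanh(b/2)+\zeta$ with $|\zeta|\le n_0$. Its penalized Hessian lies in $[0.49N,0.51N]$, because $\lambda\le n_0$. The next value of $b$ is thus $(1-\eta\chi)b+\eta\zeta'$, with $\chi\in[0.9,1.1]$ and $|\zeta'|\le3n_0/N$. As $|1-\eta\chi|\le1-\eta/2$, the bound persists.

It follows that the outer leaf has gain at most $18n_0^2/N$. The chosen stump therefore maximizes $q_j$ up to $\xi$. Also, the outer leaf moves by at most $12n_0/N$ per round. These moves act as shifts:

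- $Z$ never receives one.
- $R$ receives one only in rounds with index $j\ge1$.
- The total received by $U_j$ is the current $b$ minus the outer moves made in rounds with index $j$.

Suppose the rounds so far form an initial segment of a run. Extend that segment by the algorithm's next choice, and then arbitrarily, with no further shifts. Lemma 4 shows that at most $26K/\eta$ rounds, including the next one, have an index $j\ge1$. So after the next round every running total of shifts is at most $(6+312K/\eta)n_0/N\le\xi$ in magnitude. By induction, the algorithm performs a run.

The loss of the added examples never falls below its initial value, and $Z$ contributes at least $\omega|z|$. Since $\omega e^{0.99K}>n_0\log2$, Lemma 4 gives $\limsup_tL(f_t)>L(0)$, and $L(f_t)\to\infty$ when $\lambda=0$. Finally, $n=n_0+2N\le C_\lambda\eta^{-C}$. ∎
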